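# Stronger Cuts from Weighted Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the lopsided cuts of Balas and Qualizza. The setting is a disjunction of $q$ inequalities whose left-hand sides have known lower bounds. We study the liftings of its disjunctive cut, that is, the strengthenings of the integer coefficients that are valid whatever the continuous columns are. Attaching real weights to the terms gives a family of liftings in which every Balas–Jeroslow cut and every lopsided cut is dominated, with weights that can be found in polynomial time. For a tableau row with a 0-1 basic variable, we identify the strongest lifting that dominates a lopsided cut having a negative coefficient, and we give cuts that need both bounds on the basic variable. Finally, we describe all liftings by finitely many explicit inequalities. When $q$ and the normalized size of the coefficients are bounded, a best lifting is found by a linear program of polynomial size.

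## 1 Introduction

Suppose that the variables $x_j\ge 0$, $j\in J$, of a mixed integer program, with $x_j\in\mathbb Z$ for $j\in J_1\subseteq J$, satisfy

$$\bigvee_{i\in Q}\Big(\sum_{j\in J}a_{ij}x_j\ge a_{i0}\Big),\qquad\qquad \sum_{j\in J}a_{ij}x_j\ge b_i\quad\text{for all } i\in Q. \tag{1}$$

Here $Q=\{1,\dots,q\}$, $q\ge2$, $a_{i0}>0$ and $\Delta_i:=a_{i0}-b_i>0$. Write $a_j$ for the column $(a_{ij})_{i\in Q}$, and let $\psi(r):=\max_{i}r_i/a_{i0}$. All the cuts in this paper have the form

$$\sum_{j\in J_1}\alpha_jx_j+\sum_{j\in J\setminus J_1}\psi(a_j)x_j\ge1, \tag{2}$$

and we identify such a cut with $\alpha\in\mathbb R^{J_1}$. We say that $\alpha$ *dominates* $\alpha'$ if $\alpha\le\alpha'$, and does so *strictly* if also $\alpha\ne\alpha'$.

The disjunctive cut [1] has $\alpha_j=\psi(a_j)$. Balas and Jeroslow [2] showed that one may take

$$\alpha_j=\max_{i\in Q}\frac{a_{ij}+\Delta_i m_j^i}{a_{i0}} \tag{3}$$

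for any multipliers $m_j$ in the monoid $M:=\{m\in\mathbb Z^Q:\sum_i m^i\ge0\}$. An important special case of (1) is a tableau row

$$x_B=f-\sum_{j\in J}r_jx_j,\qquad x_B\in\{0,1\},\quad 0<f<1, \tag{4}$$

where $a_j=(r_j,-r_j)$, $a_0=(f,1-f)$ and $\Delta=(1,1)$. In this case we identify the number $r$ with the column $(r,-r)$. The best multipliers in $M$ then give the Gomory mixed integer (GMI) cut. By repeating one of the two terms, Balas and Qualizza [3, Theorem 2.1] obtained the Right and Left *lopsided cuts*, which can be written as

$$\alpha_j^+=\min\Big\{\psi(r_j),\frac{1-r_j}{1-f}\Big\},\qquad \alpha_j^-=\min\Big\{\psi(r_j),\frac{1+r_j}{f}\Big\}. \tag{5}$$

In [4] they extended these to (1), with one cut for each $k\in Q$:

$$\alpha_j^{k}=\min\Big\{\frac{a_{kj}+\Delta_k}{a_{k0}},\ \min_{m\in M,\ m^k\ge0}\ \max_{i\in Q}\frac{a_{ij}+\Delta_im^i}{a_{i0}}\Big\}. \tag{6}$$

Later work has clarified the two-term case. Fischer and Pfetsch [11] showed that two-term monoidal cuts are equivalent to generalized mixed integer rounding cuts. Yıldız and Cornuéjols [16] studied cut-generating functions for a nonnegative integer basic variable, among them a one-parameter family that joins the GMI cut to a lopsided cut. For many terms, the recent work of Kazachkov and Balas [13] uses the monoid $M$. Other monoids have been constructed for quadratic constraints [6].

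We measure all such cuts against the following set. Call $\alpha$ a *lifting* if (2) is valid for (1) whatever the number and the columns of the continuous variables, and let $\mathcal L$ be the set of liftings. Define

$$\mu_i(r,\xi):=\frac{a_{i0}\xi-r_i}{\Delta_i},\qquad \lambda(r):=\min\Big\{\psi(r),\ \min_{i\in Q}\frac{r_i+\Delta_i}{a_{i0}}\Big\},$$

$$U:=\{u\in\mathbb R^Q:\ u\ge0\ \text{ or }\ \max_iu_i\ge1\}.$$

The map $\mu$ is linear, and $\mu(r,\xi)\in U$ if and only if $\xi\ge\lambda(r)$. With $p^i:=\mathbf 1-e_i$, we have $u\notin U$ if and only if $u<p^i$ for some $i$. (Strict inequalities between vectors are meant in every coordinate.) For $x\in\mathbb Z_+^{J_1}$ we write $|x|:=\sum_jx_j$, $Ax:=\sum_ja_jx_j$ and $u(x):=\mu(Ax,\alpha x)$. The standard lifting condition (compare [5, 9]) takes the following form.

**Proposition 1.1.** *A vector $\alpha$ is a lifting if and only if $u(x)\in U$, equivalently $\alpha x\ge\lambda(Ax)$, for all $x\in\mathbb Z_+^{J_1}$.*

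*Proof.* Let $y^i$ have $i$-th entry $a_{i0}$ and all other entries $b_l$. Then (1) says that $\sum_{j\in J}a_jx_j\ge y^i$ for some $i$. Since $\mu(y^i,1)=p^i$, and $\psi(r)<\xi$ is equivalent to $\mu(r,\xi)>0$, we have

$$\alpha x+\psi(y^i-Ax)<1\iff u(x)<p^i.$$

As $\psi$ is sublinear and nondecreasing, the continuous variables of a solution with integer part $x$ contribute at least $\psi(y^i-Ax)$ to (2), for some $i$. Conversely, for each $i$, a single continuous variable with column $y^i-Ax$ and value 1 completes $x$ to a solution and contributes exactly this amount. □

Call $x$ *tight* for a lifting $\alpha$ if $\alpha x=\lambda(Ax)$. This holds whenever $u(x)\le p^i$ for some $i$. If the tight vectors span $\mathbb R^{J_1}$, then $\alpha$ is a vertex of $\mathcal L$ and no lifting strictly dominates it.

Repeating a term, as in [3], amounts to counting its multiplier several times in the condition that defines $M$. In Section 2 we replace these counts by real weights and drop the integrality of the multiplier with the smallest weight. The resulting family dominates (5) and (6), and it contains cuts that can be obtained neither by adding terms and lowering bounds nor by finitely many rounds of split cuts. Section 3 treats the row (4), and Section 4 determines $\mathcal L$ completely. Section 5 deals with computation.

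## 2 Weighted cuts

Call multipliers $m_j\in\mathbb Z^Q$, $j\in J_1$, *sound* if, for every $x\in\mathbb Z_+^{J_1}$, the vector $\sum_jm_jx_j$ is zero or has a positive entry. Multipliers from $M$ are sound.

Soundness is necessary for the argument of [2], which replaces $a_{ij}$ by $a_{ij}+\Delta_im^i_j$ in the disjunction. Indeed, suppose that $\sum_jm_jx_j\le0$ with a negative $i$-th entry. Completing $x$ to a solution with $\sum_{j\in J}a_jx_j=y^i$ then violates every modified term.

**Theorem 2.1.** *Let $h\in Q$, and let $w_i\ge1$, $i\ne h$, be real numbers. For $j\in J_1$ define*

$$\gamma_j:=\min_{m\in\mathbb Z^{Q\setminus\{h\}}}\max\Big\{\max_{i\ne h}\frac{a_{ij}+\Delta_im^i}{a_{i0}},\ \frac{a_{hj}-\Delta_h\sum_{i\ne h}w_im^i}{a_{h0}}\Big\}. \tag{7}$$

*(a) $\gamma$ is a lifting.*

*(b) Every cut (3) with sound multipliers is dominated by $\gamma$ for some choice of $h$ and $w$.*

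*(c) If the integer columns include $\pm c^l$ for all $l\ne h$, where $c^l:=w_l\Delta_he_h-\Delta_le_l$, then $\gamma$ is a vertex of $\mathcal L$.*

*Proof.* Let $G(u):=u_h+\sum_{i\ne h}w_i\lfloor u_i\rfloor$. The first expression in (7) is at most $\xi$ exactly when $m^i\le\lfloor\mu_i(a_j,\xi)\rfloor$ for all $i\ne h$, and the second expression decreases in each $m^i$. Hence

$$\gamma_j\le\xi\iff G(\mu(a_j,\xi))\ge0. \tag{8}$$

As a function of $\xi$, $G(\mu(a_j,\xi))$ is strictly increasing, right-continuous and unbounded in both directions. So the minimum in (7) exists.

(a) Take $\alpha=\gamma$. Since $G$ is superadditive and $G(0)=0$, (8) gives $G(u(x))\ge0$ for all $x\in\mathbb Z_+^{J_1}$. Now let $G(u)\ge0$ and $u<\mathbf 1$. Then $\lfloor u_i\rfloor\le0$ for all $i\ne h$. If one of these floors were negative, we would have $u_h\ge w_i\ge1$. So they all vanish, and $u\ge0$. Thus $u(x)\in U$, and Proposition 1.1 applies.

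(b) We claim that some $w\ge\mathbf 1$ in $\mathbb R^Q$ satisfies $wm_j\ge0$ for all $j\in J_1$. Otherwise, Farkas' lemma gives a rational $x\ge0$ with $\sum_jm_jx_j\le0$ and $\sum_jm_jx_j\ne0$. Scaling $x$ to be integer contradicts soundness.

Divide $w$ by its smallest entry $w_h$. Then $-\sum_{i\ne h}w_im_j^i\le m_j^h$. Using $(m_j^i)_{i\ne h}$ in (7) shows that $\gamma_j$ is at most (3).

(c) Put $v^l:=e_l-w_le_h$. We have $\mu(\pm c^l,0)=\pm v^l$ and $G(\pm v^l)=0$, so the columns $\pm c^l$ get coefficient 0. Let $l^+$ and $l^-$ be their indices. Since $v^l\le p^h$ and $0\le p^h$, the vectors $e_{l^+}$ and $e_{l^+}+e_{l^-}$ are tight.

For any other $j\in J_1$, let $u:=\mu(a_j,\gamma_j)$ and $n_l:=\lceil u_l\rceil-1$. For $\xi$ slightly below $\gamma_j$, the floors in $G(\mu(a_j,\xi))$ equal $n_l$ and the value of $G$ is negative. In the limit, $u_h+\sum_{l\ne h}w_ln_l\le0$. Therefore

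$$u-\sum_{l\ne h}n_lv^l\le p^h.$$

This means that $e_j$ plus a nonnegative integer combination of the $e_{l^\pm}$ is tight. The tight vectors we have found span $\mathbb R^{J_1}$. □

We call $\gamma$ a *weighted cut*. The coefficient $\gamma_j$ depends on no column other than $a_j$, and the columns in (c) can be appended to any instance. So no formula $\alpha_j=\pi(a_j)$ that always yields a lifting can be better than (7) for one column without being worse for another.

**Corollary 2.2.** *The Balas–Jeroslow cut is the weighted cut with $w=\mathbf 1$. The lopsided cut (6) is dominated by the weighted cut with $h\ne k$, $w_i=1$ for $i\ne h,k$, and any sufficiently large $w_k$.*

*Proof.* In minimizing (3) over $M$ one may assume that $\sum_im^i=0$, which gives the first statement.

The cut (6) has the form (3). If the first expression in (6) attains the minimum, take $m_j^k=1$ and the other entries sufficiently negative. Otherwise take a minimizer $m_j\in M$ with $m_j^k\ge0$. In both cases $w_km_j^k+\sum_{i\ne k}m_j^i\ge0$ for all large $w_k$, and the last step in the proof of (b) applies. □

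**Example** Let $q=4$, $a_{i0}=1$ and $b_i=0$. There is one continuous variable $x_0$, and there are six integer variables $x_l^\pm$, $l=1,2,3$. With $z_l:=x_l^+-x_l^-$, the four left-hand sides are

$$L_l=x_0-z_l\quad(l=1,2,3),\qquad L_4=x_0+z_1+z_2+\tfrac32z_3 .$$

We minimize $x_0$. For $h=4$ and $w=(1,1,\frac32)$ the integer columns are the $\pm c^l$, so the weighted cut is $x_0\ge1$. This cut solves the problem, since $x_0=1$, $z=0$ is feasible. We compare it with three other sources of cuts. Below, $m^\pm$ denote the multipliers of $x_l^\pm$ for the index $l$ under discussion.

*The cuts from sound multipliers, taken all together, leave the bound at 0.* These include the Balas–Jeroslow cut and the lopsided cuts. Take $l=3$. If $m^++m^-$ has a positive entry, then the coefficients of $x_3^+$ and $x_3^-$ add up to at least 1. Otherwise $m^-=-m^+$, and their sum is the difference between the largest and the smallest entry of $(0,0,-1,\frac32)+m^+$, which is at least $\frac12$. So the point with $x_3^+=x_3^-=2$ and all other variables zero satisfies all these cuts, as well as $L\ge0$.

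*Adding terms and lowering bounds does not produce the cut.* Raising $x_l^+$ and $x_l^-$ together preserves feasibility. Hence their coefficients have a nonnegative sum in any term with a valid lower bound. If sound multipliers for the enlarged disjunction give both variables a coefficient at most 0, then $m^++m^-\le0$, and so $m^-=-m^+$. The fourth term then shows that $w_l$ is an integer multiple of the new value $\Delta_4'\ge1$. This cannot hold for both $w_1=1$ and $w_3=\frac32$.

*No finite number of rounds of split cuts produces the cut.* Model (1) by $L_i\ge\delta_i$, $\sum_i\delta_i=1$, $\delta\in\{0,1\}^4$. Fix $\delta=e_4$, $x_3^\pm=0$ and $x_1^-=x_2^-=1$. In the coordinates $(1-z_1,\,1-z_2,\,1-x_0)$, this slice of the linear relaxation contains the tetrahedron with vertices $(0,0,0)$, $(2,0,0)$, $(0,2,0)$, $(\frac12,\frac12,\frac12)$. Cook, Kannan and Schrijver [7] proved that, with the first two coordinates integer, every iterated split closure of this tetrahedron contains a point with positive third coordinate. Each split of the whole space restricts to a split of the slice or removes nothing from it. Hence a point with $x_0<1$ always survives.

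## 3 Cuts from a 0-1 row

For the row (4) we have

$$\mu(r,\xi)=\big(f\xi-r,\ (1-f)\xi+r\big),\qquad \lambda(r)=\min\Big\{\psi(r),\frac{1+r}{f},\frac{1-r}{1-f}\Big\}.$$

Call the row *mixed* if it has a continuous variable with $r_j>0$ and another with $r_j<0$. In a mixed row, every column $y^i-Ax$ is a nonnegative multiple of a continuous column. So $\mathcal L$ consists of exactly the cuts (2) that are valid for the row itself.

For a mixed row, a lifting whose tight vectors span $\mathbb R^{J_1}$ defines a facet of the convex hull of solutions in $\mathbb R^J$. To see this, note first that each tight vector extends to a solution satisfying (2) with equality. For continuous $j$ with $r_j\ne0$, the point $e_j/\psi(r_j)$ is also such a solution. If $r_j=0$, adding $e_j$ to one of these gives another. This yields $|J|$ linearly independent solutions on the hyperplane. Raising two continuous variables of opposite signs, with $x_B$ unchanged, gives a solution off the hyperplane.

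The Right lopsided cut has a negative coefficient exactly when some $j\in J_1$ has $r_j>1$. In exchange it gives up all strengthening for $r_j<0$. The next theorem says how much of this loss can be recovered.

**Theorem 3.1.** *Suppose that $R:=\max_{j\in J_1}r_j>1$. Write $r_j=n_jR+\rho_j$ with $n_j\in\mathbb Z$ and $0\le\rho_j<R$, and let*

$$\hat\alpha_j:=n_j\,\frac{1-R}{1-f}+\min\Big\{\frac{\rho_j}{f},\frac{1-\rho_j}{1-f}\Big\}. \tag{9}$$

*Then $\hat\alpha$ is a lifting, with $\hat\alpha_j<\alpha_j^+$ if $r_j<f-R$ and $\hat\alpha_j=\alpha_j^+$ otherwise. Every lifting that dominates $\alpha^+$ is dominated by $\hat\alpha$. If the row is mixed, $\hat\alpha$ defines a facet.*

*Proof.* Apply Theorem 2.1 with $h=1$ and weight $w=(R-f)/(1-f)>1$. The coefficient of an entry $r$ is

$$\gamma(r)=\min_{m\in\mathbb Z}\max\Big\{\frac{r-wm}{f},\frac{m-r}{1-f}\Big\}.$$

Replacing $(r,m)$ by $(r+R,m+1)$ adds $(R-w)/f=(1-R)/(1-f)$ to both expressions.

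Let $0\le r\le R$. For $m\le0$ the maximum is at least $r/f$, with equality at $m=0$. For $m\ge1$ it is at least $(1-r)/(1-f)$, with equality at $m=1$ because $(r-w)/f\le(1-R)/(1-f)$. Thus $\gamma(r)=\lambda(r)$ on $[0,R]$. It follows that $\gamma(r_j)=\hat\alpha_j$ for all $j\in J_1$, and that $\hat\alpha_j=\alpha_j^+$ when $r_j\ge0$.

Let $r<0$. The choice $m=0$ gives the lopsided coefficient $-r/(1-f)$. A smaller value is obtained exactly when $m<0$ and $(r-wm)/f<-r/(1-f)$, that is, $r<m(R-f)$. Such an $m$ exists if and only if $r<f-R$.

Finally, let $r_{j^*}=R$. The vector $e_j$ is tight if $r_j\ge0$, and $e_j+|n_j|e_{j^*}$ is tight if $r_j<0$. These vectors span $\mathbb R^{J_1}$. If $\alpha\le\alpha^+$ is a lifting, their inequalities give $\alpha_j=\hat\alpha_j$ when $r_j\ge0$, and then $\alpha_j\ge\lambda(\rho_j)-|n_j|\hat\alpha_{j^*}=\hat\alpha_j$ when $r_j<0$. □

Replacing $x_B$ by $1-x_B$ gives the corresponding result for the Left lopsided cut.

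The function in (9) is not new. It results from dividing (4) by $R$, taking the GMI cut with $x_B$ regarded as a nonnegative integer variable, and eliminating $x_B$. It is thus a scaled rounding cut of the kind used in [14], and it belongs to the family in [16]. Theorem 3.1 adds that the scale $R$ gives the unique best improvement of the lopsided cut. The idea that fixing one coefficient can force all the others is from [9, 5].

The lopsided cuts and the cuts of [16] use at most one of the two bounds on $x_B$. The following cuts use both.

**Theorem 3.2.** *For $s,t\in[1,2]$, a lifting for (4) is given by*

$$\sigma_j:=\min_{m\in\mathbb Z,\ \varepsilon\in\{0,1\}}\max\Big\{\frac{r_j+ms+\varepsilon}{f},\ \frac{-r_j-mt-\varepsilon(t-1)}{1-f}\Big\}. \tag{10}$$

*Suppose that the row is mixed and that its integer entries include $T$, $-T$ and $2f-1-ft$, where $T:=(1-f)s+ft$. Then $\sigma$ defines a facet. If moreover $1<s,t<2$, then the cut is invalid for each of the two relaxations $x_B\in\mathbb Z_+$ and $1-x_B\in\mathbb Z_+$.*

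*Proof.* Let $v:=(s,-t)$, $c:=(1,1-t)$ and $H:=\{0,c\}+\mathbb Zv+\mathbb R^2_+$. Then $\sigma_j\le\xi$ if and only if $\mu(r_j,\xi)\in H$. Since $s,t\le2$ we have $2c\ge v$, so $H$ is closed under addition.

The points $mv$ with $m\ge1$ and $c+mv$ with $m\ge0$ have first entry at least 1. For $m\le-1$, both $mv$ and $c+mv$ have second entry at least 1. Hence $H\subseteq U$, and $\sigma$ is a lifting by Proposition 1.1.

Next we show that

$$u\notin H\iff u+mv<p^i\ \text{ for some } m\in\mathbb Z,\ i\in\{1,2\}. \tag{11}$$

The implication from right to left holds because $H+\mathbb Zv=H\subseteq U$. Conversely, let $u\notin H$, and translate it by a multiple of $v$ so that $0\le u_1<s$. Then $u_2<0$. If $u_1<1$, then $u<(1,0)=p^2$. Otherwise $u_2<1-t$, and $u-v<(0,1)=p^1$.

We have $\mu(-T,s-t)=v$, $\mu(T,t-s)=-v$ and $\mu(2f-1-ft,\,2-t)=c$. These three points lie in $H$, and by (11) they leave $H$ when both coordinates are decreased. So the three entries receive the coefficients $s-t$, $t-s$ and $2-t$. Denote their indices by $1,2,3$ in this order.

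Since $c\le p^2$, $c-v\le p^1$ and $0\le p^1$, the vectors $e_3$, $e_3+e_2$ and $e_1+e_2$ are tight. For any other $j$, apply (11) to $\mu(r_j,\xi)$ and let $\xi$ increase to $\sigma_j$. The integers $m$ that occur are bounded, so $\mu(r_j,\sigma_j)+mv\le p^i$ for some $m$ and $i$. Thus $e_j$ plus a nonnegative multiple of $e_1$ or of $e_2$ is tight. The tight vectors span $\mathbb R^{J_1}$, and we have a facet.

Now let $1<s,t<2$. Then $v<(2,-1)=\mu(f-2,1)$, which says that $(s-t)+\psi(f-2+T)<1$. So completing $e_1$ by a continuous variable to a solution with $x_B=2$ violates the cut. Likewise $-v<(-1,2)=\mu(f+1,1)$, so completing $e_2$ to a solution with $x_B=-1$ violates it. □

Under the last hypothesis, the cut is a facet of a full-dimensional set and is valid for neither relaxation. It therefore does not follow from any finite collection of cuts that each use only one bound on $x_B$.

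**Example** Take the row

$$x_B=0.5-1.5x_1+1.5x_2+0.75x_3+4.5x_4-x_5+x_6,$$

with $J_1=\{1,2,3,4\}$. Every cut below has coefficient 2 on $x_5$ and on $x_6$.

| Cut | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| GMI | 1 | 1 | 0.5 | 1 |
| Left lopsided | 3 | −1 | 0.5 | −7 |
| Right lopsided | −1 | 3 | 1.5 | 9 |
| Theorem 3.1 | −1 | 1 | 1.5 | 3 |
| Theorem 3.2, $s=t=1.5$ | 0 | 0 | 0.5 | 0 |

The last two cuts are facets. The first of them strictly dominates the Right lopsided cut. The second strictly dominates the GMI cut, which neither lopsided cut does.

## 4 All liftings

We return to the general disjunction (1). Proposition 1.1 describes $\mathcal L$ by infinitely many inequalities. We now show that those with small $|x|$ suffice, with a bound that does not involve the number of variables or the denominators of the data.

The function $\|r\|:=\psi(r)+\psi(-r)$ is the difference between the largest and the smallest of the numbers $r_i/a_{i0}$. It is a norm on the $(q-1)$-dimensional space $\mathbb R^Q/\mathbb Ra_0$. Let

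$$d:=\min_{i\in Q}\frac{\Delta_i}{a_{i0}},\qquad \kappa:=\max_{j\in J_1}\frac{\|a_j\|}{d},\qquad N:=\big(1+4(q-1)\kappa\big)^{q-1}.$$

For the row (4), $\kappa=\max_{j\in J_1}|r_j|/\min\{f,1-f\}$ and $N=1+4\kappa$.

We use the Steinitz lemma in the form proved by Grinberg and Sevastyanov [12]: in an $n$-dimensional normed space, vectors of norm at most $C$ with sum zero can be ordered so that all partial sums have norm at most $nC$. Its use for shortening integer solutions follows Eisenbrand and Weismantel [10].

**Theorem 4.1.** *For arbitrary real data in (1),*

$$\mathcal L=\{\alpha:\ \alpha x\ge\lambda(Ax)\ \text{ for all } x\in\mathbb Z_+^{J_1}\text{ with }|x|\le N\}. \tag{12}$$

*For every $q\ge2$ there are instances with arbitrarily large $\kappa$ in which (12) fails if $N$ is replaced by $(\kappa/4)^{q-1}$.*

*Proof.* Suppose that $\alpha\notin\mathcal L$, and choose $x$ with $u(x)\notin U$ and $n:=|x|$ as small as possible. We must show that $n\le N$.

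Let $x=x'+x''$ with $x',x''\in\mathbb Z_+^{J_1}$ both nonzero, and put $\theta:=|x'|/n$. We claim that

$$\|Ax'-\theta Ax\|>d. \tag{13}$$

By minimality, $u(x')$ and $u(x'')$ lie in $U$. Neither is nonnegative, since otherwise their sum $u(x)$ would lie in $U+\mathbb R_+^Q=U$. Hence $u_l(x')\ge1$ and $u_i(x'')\ge1$ for some $l$ and $i$. Let

$$z:=u(x')-\theta u(x)=(1-\theta)u(x)-u(x'').$$

Since $u(x)<\mathbf 1$, the first expression gives $z_l>1-\theta$ and the second gives $z_i<-\theta$. Moreover $z=\mu(r,\xi)$ for $r=Ax'-\theta Ax$ and some $\xi$. Therefore

$$\|r\|\ \ge\ \frac{r_i}{a_{i0}}-\frac{r_l}{a_{l0}}\ =\ \frac{\Delta_l}{a_{l0}}z_l-\frac{\Delta_i}{a_{i0}}z_i\ >\ d(1-\theta)+d\theta\ =\ d,$$

which proves (13).

Now take $x_j$ copies of $a_j-Ax/n$ for each $j\in J_1$. These $n$ vectors have sum zero and norm at most $2\kappa d$. Order them so that the partial sums $S_0=0,S_1,\dots,S_{n-1}$ have norm at most $2(q-1)\kappa d$. The difference of two of these partial sums is, up to sign, a vector of the form in (13). So the balls of radius $d/2$ around them are disjoint, and they lie in a ball of radius $2(q-1)\kappa d+d/2$. Comparing volumes in dimension $q-1$ gives $n\le N$.

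For the second statement, let $a_{i0}=1$, $b_i=0$ and $J_1=\{0,\dots,q-1\}$, with the columns defined below, and let $K\ge2$ be an integer. With $v^l:=e_l-e_q$, put $g_0:=-v^1$ and $g_l:=Kv^l-v^{l+1}$ for $1\le l\le q-1$. Let variable $j$ have column $-2g_j$ and coefficient $\alpha_j:=-K^{1-q}$. Then $\kappa=4K$, and

$$u(x)=2\sum_{l=1}^{q-1}(Kx_l-x_{l-1})v^l-K^{1-q}|x|\,\mathbf 1 .$$

The sum over $l$ is an integer vector whose entries add up to zero. It vanishes only if $x_{l-1}=Kx_l$ for all $l$, which for $x\ne0$ forces $|x|>K^{q-1}$. So for $0<|x|\le K^{q-1}$ some entry of $u(x)$ is at least $2-1=1$, and $u(x)\in U$. But $x_j=K^{q-1-j}$ gives $u(x)<0$. Thus $\alpha\notin\mathcal L$. □

The inequalities of (12) with $|x|=1$ say that $\alpha_j\ge\lambda(a_j)$. For a row, $\lambda(r_j)=\min\{\alpha_j^+,\alpha_j^-\}$. So each of these lower bounds is attained by a lopsided cut, and the remaining inequalities specify all the possible trade-offs between coefficients.

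**Corollary 4.2.** *Fix $q$ and an upper bound on $\kappa$, and let the data be rational. In polynomial time one can find a lifting that is most violated by a given rational point $\bar x\ge0$. One can also find a lifting that dominates a given rational lifting $\alpha^0$ and is not strictly dominated by any lifting.*

*Proof.* The system (12) has at most $(|J_1|+1)^N$ inequalities. Minimize $\sum_{j\in J_1}\alpha_j\bar x_j$ over it, or add the constraints $\alpha\le\alpha^0$ and minimize $\sum_j\alpha_j$. Both linear programs are bounded, because $\alpha_j\ge\lambda(a_j)$. □

## 5 Practical considerations

Throughout this section the data are rational. Three questions remain.

1. How should the weights in (7) be chosen?
2. How well can the best lifting be approximated when $\kappa$ is not fixed?
3. Can the dependence on $\kappa$ be avoided?

The first question has a polynomial answer, even when $q$ is part of the input.

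**Proposition 5.1.** *Given a rational $\alpha$, one can decide in polynomial time whether some weighted cut dominates $\alpha$. If so, one can find the lexicographically smallest such cut, together with its weights.*

*Proof.* We treat each $h$ separately and compare the results. For fixed $\xi$, (8) is a linear inequality in $w$. So the weights $w\ge\mathbf 1$ with $\gamma\le\alpha$ form an explicit polyhedron $W$. If it is nonempty, we take the indices $j\in J_1$ in turn, compute the minimum $\xi^*$ of $\gamma_j$ over $W$, and add the inequality $\gamma_j\le\xi^*$ to $W$.

To find $\xi^*$, call $\xi$ attainable if $\gamma_j\le\xi$ for some $w\in W$. This is a linear feasibility problem. Values below $\lambda(a_j)$ are not attainable, and $\psi(a_j)$ is attainable. For each $i\ne h$, binary search gives an integer $n_i$ such that the solution $\xi$ of $\mu_i(a_j,\xi)=n_i$ is not attainable, while that of $\mu_i(a_j,\xi)=n_i+1$ is. Let $\xi^-$ be the largest of the former solutions and $\xi^+$ the smallest of the latter. On $[\xi^-,\xi^+)$ the floors in (8) equal $n_i$. So $\xi^*$ is the smaller of $\xi^+$ and

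$$\min\Big\{\xi:\ w\in W,\ \ \xi\ge\xi^-,\ \ \mu_h(a_j,\xi)+\sum_{i\ne h}w_in_i\ge0\Big\}.$$

Use $\mu_h(a_j,\xi)$ as a variable in place of $\xi$. Each of these programs then has at most $q$ variables and an integer matrix, whose entries have size polynomial in the original input. Apart from denominators already determined by the input, each step multiplies the common denominator of the right-hand sides by at most one subdeterminant. So all numbers keep polynomial size. □

The same search, with $W$ a single point, evaluates (7). Applied to a Balas–Jeroslow or a lopsided cut, the algorithm returns a cut that is at least as strong in every coefficient. By Theorem 2.1(b), no weighted cut and no cut from sound multipliers strictly dominates the output. In particular, we can test in polynomial time whether any cut of these kinds strictly dominates the Balas–Jeroslow cut. This extends the sufficient condition of [3, Corollary 2.2].

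For the second question we combine Theorem 4.1 with a shortest path formulation, as is customary for master polyhedra (see [8]).

**Proposition 5.2.** *Fix $q$. Given rational $\bar x\in\mathbb R_+^{J_1}$ and $0<\epsilon\le1$, one can find a lifting $\alpha$ with*

$$\alpha\bar x\le\min_{\alpha'\in\mathcal L}\alpha'\bar x+\epsilon d\sum_j\bar x_j$$

*in time polynomial in the input size, $\kappa$ and $1/\epsilon$.*

*Proof.* Subtract a multiple of $a_0$ from $a_j$ to make its last entry zero, and round each $i$-th entry down to a multiple of $\epsilon d\,a_{i0}$. The resulting column $\tilde a_j$ satisfies $\|a_j-\tilde a_j\|\le\epsilon d$.

Let $\tilde\alpha$ be a lifting for the rounded columns, and put $\alpha_j:=\tilde\alpha_j+\psi(a_j-\tilde a_j)$. Then $\mu(a_j,\alpha_j)\ge\mu(\tilde a_j,\tilde\alpha_j)$, so $\alpha\in\mathcal L$. The same holds with the two instances exchanged. Passing to the rounded instance and back raises each coefficient by $\|a_j-\tilde a_j\|\le\epsilon d$. So it suffices to optimize over the liftings of the rounded instance.

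Let $\tilde N$ be the bound of Theorem 4.1 for that instance. The pairs $(n,r)=(|x|,\tilde Ax)$ with $|x|\le\tilde N$ take a number of values polynomial in $\kappa$ and $1/\epsilon$. Introduce a variable $\phi(n,r)$ for each of them, and impose

$$\phi(0,0)=0,\qquad \phi(n+1,r+\tilde a_j)\le\phi(n,r)+\tilde\alpha_j,\qquad \phi(n,r)\ge\lambda(r).$$

These constraints imply (12). Conversely, if (12) holds, they are satisfied by taking $\phi(n,r)$ to be the least value of $\tilde\alpha x$ among the $x$ with $(|x|,\tilde Ax)=(n,r)$. We thus have a linear program of the required size. □

For exact recognition of liftings, the answer to the third question is no, unless P = NP.

**Proposition 5.3.** *Deciding whether $\alpha\in\mathcal L$ is coNP-hard, even for a row (4) with $f=\frac12$.*

*Proof.* Given integers $c_1,\dots,c_n,C$, it is NP-complete to decide whether $\sum_jc_jx_j=C$ has a nonnegative integer solution [15, Chapter 18]. Take $r_j=-2c_j$ and $\alpha_j=0$ for $j\le n$, and take $r_{n+1}=2C+\frac12$ and $\alpha_{n+1}=\frac12$. Here $\lambda(r)=\min\{2|r|,\,2-2|r|\}\le1$.

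The inequality $\alpha x\ge\lambda(Ax)$ holds if $x_{n+1}\ge2$. It holds if $x_{n+1}=0$, because $Ax$ is then an integer. If $x_{n+1}=1$, then $Ax=\frac12+2(C-\sum_{j\le n}c_jx_j)$, and the inequality fails exactly when $\sum_{j\le n}c_jx_j=C$. □

## 6 Conclusions

Every lopsided cut is dominated by a weighted cut, for any number of terms, and weighted cuts go beyond what integer multipliers can achieve. For a 0-1 row, a lopsided cut with a negative coefficient has a unique best improvement among liftings, and using both bounds on the basic variable gives further facets. Theorem 4.1 describes all the remaining possibilities.

Our optimality statements concern liftings. They keep the continuous coefficients of the disjunctive cut and use no information beyond (1). The exact linear program has polynomial size only when $q$ and $\kappa$ are bounded. We have not run computational experiments, so the effect of these cuts on benchmark instances is still to be measured.

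## References

[1] E. Balas, Disjunctive programming, Annals of Discrete Mathematics 5, 3-51 (1979)

[2] E. Balas, R. G. Jeroslow, Strengthening cuts for mixed integer programs, European Journal of Operational Research 4, 224-234 (1980)

[3] E. Balas, A. Qualizza, Stronger cuts from weaker disjunctions, manuscript (2010)

[4] E. Balas, A. Qualizza, Monoidal cut strengthening revisited, Discrete Optimization 9, 40-49 (2012)

[5] A. Basu, S. S. Dey, J. Paat, Non-unique lifting of integer variables in minimal inequalities, arXiv:1605.06686

[6] A. Chmiela, G. Muñoz, F. Serrano, Monoidal strengthening and unique lifting in MIQCPs, Proceedings of IPCO (2023)

[7] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Mathematical Programming 47, 155-174 (1990)

[8] S. Dash, R. Fukasawa, O. Günlük, On a generalization of the master cyclic group polyhedron, Mathematical Programming 125, 1-30 (2010)

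[9] S. S. Dey, L. A. Wolsey, Two row mixed-integer cuts via lifting, Mathematical Programming 124, 143-174 (2010)

[10] F. Eisenbrand, R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, ACM Transactions on Algorithms 16 (2020)

[11] T. Fischer, M. E. Pfetsch, Monoidal cut strengthening and generalized mixed-integer rounding for disjunctions and complementarity constraints, Operations Research Letters 45, 556-560 (2017)

[12] V. S. Grinberg, S. V. Sevastyanov, Value of the Steinitz constant, Functional Analysis and Its Applications 14, 125-126 (1980)

[13] A. M. Kazachkov, E. Balas, Monoidal strengthening of simple V-polyhedral disjunctive cuts, arXiv:2303.00237

[14] H. Marchand, L. A. Wolsey, Aggregation and mixed integer rounding to solve MIPs, Operations Research 49, 363-371 (2001)

[15] A. Schrijver, Theory of Linear and Integer Programming, Wiley (1986)

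[16] S. Yıldız, G. Cornuéjols, Cut-generating functions for integer variables, Mathematics of Operations Research 41, 1381-1403 (2016)
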